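\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\MP}{\operatorname{MP}}
\newcommand{\PM}{\operatorname{PM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Single Vectors versus Multivectors:\\ A Short Proof of the Exponential Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-vector embeddings can be exponentially smaller than single-vector embeddings, even when the only requirement is to rank relevant documents first. Agarwal, Agrawal, Basu, Garg and Shiragur proved this for the pattern matrix of the Minsky--Papert function with $m$ clauses, by invoking the Razborov--Sherstov sign-rank theorem. We give a short proof from first principles, for the same matrix and the same parameters, with the explicit dimension bound $d\ge 2^m$ for every $m\ge2$.

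Two observations make the proof short. Rescaling rows and columns can replace Forster's isotropic position theorem. A small change to Minsky and Papert's original argument can replace the construction of a smooth dual witness.
\end{abstract}

\section{Introduction}

A dense retrieval model stores one vector for each query and each document. A late-interaction model such as ColBERT~\cite{kz20} stores several, and lets each query vector choose its best match in the document. Agarwal et al.~\cite{aabgs26} showed that this freedom can save an exponential amount of space. Their queries are conjunctions of $m$ clauses. Multi-vector representations of size $O(m^6)$ rank the documents correctly, while single vectors need dimension $2^{\Omega(m)}$.

Almost all of the difficulty lies in the lower bound, which~\cite{aabgs26} imports from Razborov and Sherstov~\cite{rs10}. The proofs of that bound known to us have three components: a smooth distribution under which the Minsky--Papert function is orthogonal to low-degree polynomials, a formula for the spectral norm of a pattern matrix, and a form of Forster's theorem~\cite{for02}, which rests on putting vectors in radial isotropic position.

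\paragraph{Contributions:} We prove the separation without invoking any of these results. In place of Forster's theorem, we rescale the score matrix so that its absolute values have mean one along every row and column. Such a scaling exists by the AM--GM inequality, and it bounds all the singular values. In place of the smooth distribution, we modify the random inputs of Minsky and Papert~\cite{mp69} so that they sometimes equal a prescribed true input, and take one finite difference. An application of Cauchy--Schwarz to Fourier coefficients connects the two steps.

\section{Related Work}

Weller et al.~\cite{wbnl25} related the dimension of single-vector retrieval to sign-rank, the least rank of a real matrix with a given sign pattern. For the different task of approximating Chamfer scores, upper bounds appear in~\cite{dhj+24} and lower bounds in~\cite{j26,jlmw26}. The separation for ranking is due to~\cite{aabgs26}, and our multi-vector construction is a minor variant of theirs.

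The sign-rank bound of~\cite{rs10} was generalized by Bun and Thaler~\cite{bt16}; see also their survey~\cite{bt22}. The simplest earlier proof we know is that of Sherstov and Wu~\cite[Section~5.1 and Appendix~A]{sw19}. Whereas~\cite{rs10} obtains the smooth distribution from an approximation argument and linear programming duality, Sherstov and Wu assemble it from tensor products, starting with a dual polynomial for OR. They then apply the spectral norm formula and a generalized Forster bound. The proof below needs no dual polynomial, no approximate degree bound for OR and no isotropic position.

Several of our ingredients are classical. The scaling in Lemma~\ref{lem:scale} is Sinkhorn's, as is the idea of obtaining it from an extremal problem~\cite{sin64,sin74}, and the norm estimate that follows it is the Schur test. Barak, Dvir, Wigderson and Yehudayoff~\cite{bdwy11} used matrix scaling to bound the rank of matrices with a given zero pattern, and remark that it replaced a variant of Forster's lemma in their argument. Lemma~\ref{lem:average} is a direct form of the Fourier computation behind Sherstov's pattern matrix method~\cite{she11}. In Lemma~\ref{lem:mp}, the Hamming weights $(t-2i+1)^2$ come from~\cite{mp69}, and the aim of bounding the values of an almost sign-representing polynomial comes from~\cite{rs10}. Bun and Juvekar~\cite{bj26} recently followed a similar outline for intersections of halfspaces: they average a realization, approximate the average by a polynomial, and conclude with Forster's method. We have not seen the use of Sinkhorn scaling for sign-rank, or the copying step in Lemma~\ref{lem:mp}, in earlier work.

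\section{Preliminaries}

We use the model of~\cite{aabgs26}. A relevance matrix $R\in\{0,1\}^{\cQ\times\cD}$ has $R(q,x)=1$ when document $x$ is relevant to query $q$. A scoring rule \emph{preserves the retrieval ordering} of $R$ if, for every $q$,
\[
 \min_{x:\,R(q,x)=1}\operatorname{score}(q,x)-\max_{x:\,R(q,x)=0}\operatorname{score}(q,x)>0 .
\]
The least value of this difference over all queries is the \emph{margin}.

\paragraph{Single-vector and multi-vector representations}
A single-vector representation of dimension $d$ has scores $\langle a_q,b_x\rangle$ with $a_q,b_x\in\R^d$. A multi-vector representation uses finite sets of vectors $Q(q)$ and $P(x)$, with the Chamfer score
\[
 S(q,x)=\frac1{|Q(q)|}\sum_{a\in Q(q)}\max_{b\in P(x)}\langle a,b\rangle .
\]
The \emph{size} of such a set is its cardinality times the ambient dimension.

\paragraph{The Minsky--Papert pattern matrix}
Throughout,
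\[
 m\ge2,\qquad L=4m^2,\qquad n=mL,\qquad c=17^6,\qquad N=cn .
\]
Split $[n]$ into $m$ consecutive \emph{clauses} $C_1,\dots,C_m$ of size $L$. A string $y\in\{0,1\}^n$ satisfies $C_i$ if it has a $1$ in $C_i$. The function $\MP=\MP_{m,L}$ equals $1$ on strings that satisfy every clause, and $0$ on all others.

Split $[N]$ into blocks $B_1,\dots,B_n$ of size $c$. A document is a string $x\in\{0,1\}^N$. A query $q=(\mu,w)$ consists of a position $\mu_s\in B_s$ for each $s\in[n]$ and a mask $w\in\{0,1\}^n$. The matrix $R=\PM(N,n,\MP_{m,L})$ is given by
\[
 R(q,x)=\MP(y),\qquad y=\pi_\mu(x)\oplus w,\qquad \pi_\mu(x)=(x_{\mu_1},\dots,x_{\mu_n}).
\]
For a fixed query, $y$ takes every value as $x$ varies. For a uniformly random pair $(q,x)$, the variables $\mu,x,y$ are independent and uniform.

\paragraph{Norms and Fourier coefficients}
Expectations are uniform unless another distribution is given. Functions on a finite set carry the inner product $\E[uv]$ and the norm $\|u\|=(\E u^2)^{1/2}$. On a Boolean cube, $\chi_I(z)=\prod_{s\in I}(1-2z_s)$ has degree $|I|$. Every function expands as $u=\sum_I\widehat u(I)\chi_I$, where $\widehat u(I)=\E[u\chi_I]$ and $\sum_I\widehat u(I)^2=\|u\|^2$.

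\paragraph{Finite differences}
For $f:\{0,\dots,2m\}\to\R$, let
\[
 \Delta f=\sum_{t=0}^{2m}(-1)^t\binom{2m}{t}f(t),\qquad\text{so that}\qquad |\Delta f|\le4^m\max_t|f(t)| .
\]
This is the value at $0$ after $2m$ applications of $f(t)\mapsto f(t+1)-f(t)$. Hence $\Delta f=0$ for polynomials of degree less than $2m$, and $\Delta f=(2m)!$ for monic polynomials of degree $2m$.

\section{Overview of Results}

We prove Theorem~1 of~\cite{aabgs26} in the following explicit form.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $L=4m^2$, $n=mL$, $N=17^6n$ and $R=\PM(N,n,\MP_{m,L})$. Every single-vector representation that preserves the retrieval ordering of $R$, whether or not it has unit norms, has dimension $d\ge2^m$. The same ordering is preserved, with margin $1/(2m^2)$, by a multi-vector representation that consists of unit vectors and has size $O(m^6)$ per query and document.
\end{theorem}

For the lower bound, we turn a $d$-dimensional representation into a matrix $A$ that is positive on relevant pairs and negative on irrelevant ones, and scale it so that $\E|A|=1$ (Lemma~\ref{lem:scale}). The average of $A$ over the pairs with a given $y$ is then within $(d+1)\,70^{-m}$ of a low-degree polynomial in $y$ (Lemma~\ref{lem:average}). A function with the signs of $\MP$ that is this close to such a polynomial is at most $(d+1)(30/70)^m$ on every true input (Lemma~\ref{lem:mp}). Almost all inputs are true, so $\E|A|=1$ forces $d$ to be exponential.

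\section{Proofs}

We first dispose of the upper bound.

\begin{lemma}\label{lem:multi}
There is a multi-vector representation by unit vectors in $\R^{2N}$, with $m$ vectors per query and $N$ per document, in which $S(q,x)$ is the number of clauses satisfied by $y$, divided by $2m^2$.
\end{lemma}

\begin{proof}
Take an orthonormal basis $e_{h,\beta}$ indexed by $h\in[N]$ and $\beta\in\{0,1\}$, and set
\[
 P(x)=\{e_{h,x_h}:h\in[N]\},\qquad Q(q)=\{a_1,\dots,a_m\},\qquad a_i=\frac1{\sqrt L}\sum_{s\in C_i}e_{\mu_s,\,1\oplus w_s}.
\]
The vector $e_{\mu_s,1\oplus w_s}$ belongs to $P(x)$ exactly when $y_s=1$. So $\max_{b\in P(x)}\langle a_i,b\rangle$ is $1/\sqrt L=1/(2m)$ if $y$ satisfies $C_i$, and $0$ otherwise. Now average over $i$.
\end{proof}

\subsection{A Lower Bound for Single Vectors}

The first step applies to any sign pattern.

\begin{lemma}[Scaling]\label{lem:scale}
Let $T\in\R^{\cQ\times\cD}$ have no zero entry and rank at most $r$. There is a matrix $A$ with the same signs as $T$ such that $\E|A|=1$, $\E A^2\le r$, and $A$ is a sum of at most $r$ matrices of the form $u(q)v(x)$ with $\|u\|,\|v\|\le1$. Here $|A|$ and $A^2$ are taken entrywise.
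\end{lemma}

\begin{proof}
Consider the matrices $A$ of rank at most $r$ with $\E|A|=1$ and $A(q,x)T(q,x)\ge0$ for all $q,x$. They form a compact set containing $T/\E|T|$. Choose a member $A$ that maximizes $\prod_{q,x}|A(q,x)|$. The maximum is positive, so $A$ has the same signs as $T$.

The row means $\rho_q=\E_x|A(q,x)|$ are positive and average to $1$. Dividing each row by its $\rho_q$ keeps $A$ in the set and multiplies the product by $(\prod_q\rho_q)^{-|\cD|}$. By AM--GM, this factor exceeds $1$ unless every $\rho_q$ equals $1$. Thus every row of $|A|$ has mean $1$, and by symmetry so does every column. For any $u$ and $v$, Cauchy--Schwarz now gives
\begin{equation}\label{eq:schur}
 \E[A(q,x)u(q)v(x)]\le\Big(\E\big[|A(q,x)|\,u(q)^2\big]\;\E\big[|A(q,x)|\,v(x)^2\big]\Big)^{1/2}=\|u\|\,\|v\| .
\end{equation}
Write the singular value decomposition as $A(q,x)=\sum_j\sigma_ju_j(q)v_j(x)$, with at most $r$ terms, $\sigma_j>0$, and each of the families $(u_j)$, $(v_j)$ orthonormal in our inner product. By~\eqref{eq:schur}, $\sigma_j=\E[Au_jv_j]\le1$. Hence $\E A^2=\sum_j\sigma_j^2\le r$, and the pairs $(\sigma_ju_j,v_j)$ give the required sum.
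\end{proof}

Next we pass from matrices to functions on $\{0,1\}^n$. For a matrix $A$ indexed like $R$, define
\[
 g_A(z)=\E[A(q,x)\mid y=z]=\E_{\mu,x}\,A\big((\mu,\pi_\mu(x)\oplus z),\,x\big).
\]
The function $g_A$ depends linearly on $A$.

\begin{lemma}[Averaging]\label{lem:average}
If $A(q,x)=u(q)v(x)$ with $\|u\|,\|v\|\le1$, then there is a polynomial $p$ of degree less than $m/2$ with $|g_A-p|\le70^{-m}$ on $\{0,1\}^n$.
\end{lemma}

\begin{proof}
Expand $u(\mu,w)=\sum_{I\subseteq[n]}\widehat u_\mu(I)\chi_I(w)$, and put $\mu(I)=\{\mu_s:s\in I\}$. Since $\chi_I(\pi_\mu(x)\oplus z)=\chi_{\mu(I)}(x)\chi_I(z)$, we have
\[
 g_A(z)=\sum_{I\subseteq[n]}\chi_I(z)\,\E_\mu\big[\widehat u_\mu(I)\,\widehat v(\mu(I))\big].
\]
Let $p$ consist of the terms with $|I|<m/2$. By Cauchy--Schwarz,
\[
 |g_A(z)-p(z)|^2\le\Big(\E_\mu\sum_I\widehat u_\mu(I)^2\Big)\Big(\E_\mu\sum_{|I|\ge m/2}\widehat v(\mu(I))^2\Big).
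\]
The first factor is $\|u\|^2\le1$. A fixed set $J\subseteq[N]$ lies inside $\mu([n])$ with probability $c^{-|J|}$ if it meets each block at most once, and with probability $0$ otherwise. So the second factor equals
\[
 \sum_{|J|\ge m/2}\widehat v(J)^2\,\Pr_\mu\big[J\subseteq\mu([n])\big]\le c^{-m/2}.
\]
Finally, $c^{-m/4}\le70^{-m}$ because $\sqrt c=4913>70^2$.
\end{proof}

The last lemma is a quantitative form of the Minsky--Papert degree bound.

\begin{lemma}[Small values]\label{lem:mp}
Let $g:\{0,1\}^n\to\R$ be nonnegative where $\MP=1$ and nonpositive where $\MP=0$. Suppose that $|g-p|\le\eps$ on $\{0,1\}^n$ for a polynomial $p$ of degree less than $m/2$. Then $g(z)\le30^m\eps$ for every $z$ with $\MP(z)=1$.
\end{lemma}

\begin{proof}
Fix such a $z$. For $t\in\{0,\dots,2m\}$ and $i\in[m]$, let $k_i(t)=(t-2i+1)^2$, which is less than $L$. Draw a random string $Y_t\in\{0,1\}^n$ by filling in each clause $C_i$ independently:
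\begin{itemize}
\item with probability $k_i(t)/L$, copy the bits of $z$ in $C_i$;
\item otherwise, use a uniformly random $L$-bit string with exactly $k_i(t)$ ones.
\end{itemize}

We claim that $\E\,p(Y_t)$ is a polynomial in $t$ of degree less than $2m$. For a set $I\subseteq C_i$ of size $\ell\ge1$,
\[
 \E\prod_{s\in I}(Y_t)_s=\frac{k_i(t)}L\prod_{s\in I}z_s+\Big(1-\frac{k_i(t)}L\Big)\prod_{j=0}^{\ell-1}\frac{k_i(t)-j}{L-j},
\]
which has degree at most $2(\ell+1)\le4\ell$ in $t$. By independence of the clauses, the expectation of any multilinear monomial of degree $\ell$ has degree at most $4\ell$ in $t$. We may take $p$ to be multilinear, so the claim follows. Hence $\Delta$ annihilates $\E\,p(Y_t)$, and $G(t)=\E\,g(Y_t)$ satisfies
\begin{equation}\label{eq:upper}
 \Delta G\le4^m\eps .
\end{equation}

Let $\lambda(t)=L^{-m}\prod_ik_i(t)$ be the probability that every clause is copied. If $t$ is even, every $k_i(t)$ is positive, so $Y_t$ always satisfies every clause and $G(t)\ge\lambda(t)g(z)$. If $t$ is odd, then $k_i(t)=0$ for $i=(t+1)/2$, so $Y_t$ always fails that clause and $G(t)\le0=\lambda(t)g(z)$. In both cases $(-1)^tG(t)\ge(-1)^t\lambda(t)g(z)$. Since $\prod_ik_i(t)$ is monic of degree $2m$,
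\begin{equation}\label{eq:lower}
 \Delta G\ge g(z)\,\Delta\lambda=g(z)\,\frac{(2m)!}{(2m)^{2m}}\ge g(z)\,e^{-2m}.
\end{equation}
Combining~\eqref{eq:upper} and~\eqref{eq:lower} gives $g(z)\le(4e^2)^m\eps\le30^m\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Multi-vector size and margin.} The representation in Lemma~\ref{lem:multi} has size $2mN$ per query and $2N^2=O(m^6)$ per document. For every query, the relevant documents score $m/(2m^2)$ and the best irrelevant document scores $(m-1)/(2m^2)$. The margin is therefore $1/(2m^2)$.

\medskip\noindent
\textbf{Single-vector dimension.} Suppose that $a_q,b_x\in\R^d$ preserve the retrieval ordering. For each query, choose $\gamma_q$ strictly between its relevant and irrelevant scores. The matrix $T(q,x)=\langle a_q,b_x\rangle-\gamma_q$ has rank at most $r=d+1$. It is positive where $R=1$ and negative where $R=0$.

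Take $A$ from Lemma~\ref{lem:scale}. Then $g_A$ is positive where $\MP=1$ and negative where $\MP=0$. Applying Lemma~\ref{lem:average} to each summand of $A$ shows that $g_A$ is within $r\,70^{-m}$ of a polynomial of degree less than $m/2$. By Lemma~\ref{lem:mp},
\[
 \E\big[|A|\,\mathbf 1_{R=1}\big]=\E\big[g_A(y)\,\mathbf 1_{\MP(y)=1}\big]\le r\,(3/7)^m .
\]
A uniform $y$ fails some clause with probability at most $m2^{-L}\le64^{-m}$. By Cauchy--Schwarz,
\[
 \E\big[|A|\,\mathbf 1_{R=0}\big]\le\big(64^{-m}\,\E A^2\big)^{1/2}\le r\,8^{-m}.
\]
Adding the two bounds and using $m\ge2$, we get
\[
 1=\E|A|\le\frac r{2^m}\Big((6/7)^m+4^{-m}\Big)\le\frac r{2^m}\Big(\frac{36}{49}+\frac1{16}\Big)<\frac r{2^m}.
\]
Thus $d+1>2^m$, that is, $d\ge2^m$.
\end{proof}

\section{Discussion and Limitations}

The lower bound uses only the rank and the signs of $T$, so it also reproves the sign-rank bound of~\cite{rs10} for this matrix. Forster's bound~\cite{for02} itself follows from Lemma~\ref{lem:scale} in one line. If a matrix $M\in\{-1,1\}^{\cQ\times\cD}$ has sign-rank $r$ and spectral norm $\|M\|_{\mathrm{op}}$, then
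\[
 1=\E[A(q,x)M(q,x)]\le\frac{r\,\|M\|_{\mathrm{op}}}{\sqrt{|\cQ|\,|\cD|}} .
\]

Our argument leaves two questions unanswered.
\begin{itemize}
\item What is the true exponent? The number of ones of $y$ in a clause is an inner product of a query vector and a document vector in dimension $2N$. The product of these $m$ counts is positive on relevant pairs and zero on the rest, so tensoring gives a single-vector representation of dimension $(2N)^m=2^{O(m\log m)}$. The two exponents differ by a logarithmic factor.
\item Does a separation survive when a constant fraction of each row may be misranked, as asked in~\cite{aabgs26}? The matrix $R$ with uniformly weighted documents cannot show this, because almost all of its entries equal $1$.
\end{itemize}

\end{document}
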